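# Exact likelihood estimation of spatiotemporal Hawkes processes and undirected networks without time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what becomes of maximum likelihood for a multivariate spatiotemporal Hawkes process when only a map of event locations and types is kept. If the map contains every cascade in full, its likelihood is a determinant times an explicit exponential factor. For isotropic triggering on an undirected network the log-likelihood is concave, and effective resistances replace the reciprocal intensities of the usual likelihood equations. We study the resulting estimator on growing regions, for a subcritical process with a fixed number of types and with bounded triggering functions of known range. It attains the minimax rate over Hölder classes of exponent at most one, and revealing all times and parents would not improve this rate. For step functions on a fixed grid, it is computable in nearly linear time, and it is asymptotically efficient at interior parameter values. For directed networks the likelihood formula holds, but concavity can fail.

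**Keywords** Nonparametric estimation · Point processes · Matrix-tree theorem · Effective resistance · Network reconstruction

## 1 Introduction

Spatiotemporal Hawkes (ST-Hawkes) processes describe events that provoke further events nearby, such as earthquakes (Ogata 1998) and crimes (Mohler et al. 2011). Since Marsan and Lengliné (2008), the triggering density has often been fitted as a step function by maximum likelihood estimation (MLE). Yuan, Schoenberg and Bertozzi (2021) use an isotropic multivariate version to reconstruct undirected friendship networks. Following Schoenberg et al. (2018), they obtain the step heights from equations that are linear in the reciprocal intensities of the events. Following Achab et al. (2017), they obtain the triggering matrix from cumulants.

These two ingredients treat time differently. The cumulants are computed on symmetric windows and ignore which event came first. The likelihood is a product over events in chronological order, and it seems to collapse without that order. Yet a one-time survey of an invasive plant, or a crime map released without dates, has no order. Does a usable likelihood survive when the time stamps are gone?

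The undated pattern is a spatial Hawkes process, whose second-order theory is due to Brémaud et al. (2005) and Møller and Torrisi (2007). Related work on lost or coarsened timing relies on spectra and moments (Cheysson and Lang 2022; Kresin et al. 2026; Uda and Koyama 2026). We know of no earlier tractable exact likelihood or efficient estimator for this process. Our main tool is classical. The matrix-tree theorem has been used to sum over latent trees in graphical models (Meilă and Jaakkola 2006), time-ordered cascades (Gomez-Rodriguez et al. 2012) and clustering (Duan and Roy 2024). Concave log-determinants of Laplacians are familiar in Gaussian graph learning (Egilmez et al. 2017).

We make three contributions. First, we derive the likelihood of a complete undated map and show that its logarithm is concave for isotropic undirected models. These include all isotropic univariate models. One convex program therefore estimates the background rates, the network and the spatial triggering functions together. Second, for bounded, finite-range, subcritical models with a fixed number of types, we prove that this estimator has the optimal nonparametric rate, and that it is efficient at interior points of a fixed step-function model. Third, on a fixed grid we compute it in time nearly linear in the number of events.

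Section 2 describes the model, and Sect. 3 presents the method and its guarantees. Section 4 gives examples and Sect. 5 concludes. Three lemmas are proved in the Appendix.

## 2 Multivariate Hawkes processes and undated maps

Let $B\subset\mathbb R^2$ be a square of area $n$. Consider $U$ subprocesses on $B$, started from an empty history, with conditional intensities

$$\lambda_v(s,t)=\frac{\mu_v}{T}\mathbb 1_{[0,T]}(t)+\sum_{t_i<t}g_{u_iv}(|s-s_i|,\,t-t_i).$$

Define the *spatial triggering functions* and the triggering matrix by

$$\phi_{uv}(r)=\int_0^\infty g_{uv}(r,t)\,dt,\qquad K_{uv}=\int_{\mathbb R^2}\phi_{uv}(|s|)\,ds .$$

Yuan et al. (2021) assume a common shape, $\phi_{uv}=K_{uv}f$. We allow the shapes to differ. The network is *undirected* if $\phi_{uv}=\phi_{vu}$ for all $u,v$.

We follow the process until it dies out and then erase the times. The resulting *map* is the set of points $z_i=(s_i,u_i)$, $i=1,\dots,N$, in $E=B\times\{1,\dots,U\}$. Give $E$ the product $dz$ of area and counting measure, and write $\mu(z)=\mu_u$ and $\phi(z,z')=\phi_{uu'}(|s-s'|)$.

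By the cluster representation (Hawkes and Oakes 1974), the map is the union of generations $X_0,X_1,\dots$. Here $X_0$ is Poisson with intensity $\mu$. Given the earlier generations, $X_{q+1}$ is Poisson on $E$ with intensity $\sum_{z\in X_q}\phi(z,\cdot)$. The law of the map therefore depends only on $\theta=(\mu,\phi)$.

With time stamps, the log-likelihood is $\sum_j\log\lambda_j$ minus a linear term, where $\lambda_j$ is the intensity at event $j$. For step heights this gives the equations $\boldsymbol A(1/\boldsymbol\lambda)=\boldsymbol b$ of Yuan et al. (2021, Eq. 12). We seek their undated counterpart.

## 3 Proposed method

### 3.1 The likelihood of a map

Define the $N\times N$ matrix $M_\theta$ and the scalar $b_\theta$, both linear in $\theta$, by

$$(M_\theta)_{jj}=\mu(z_j)+\sum_{i\ne j}\phi(z_i,z_j),\qquad (M_\theta)_{ij}=-\phi(z_i,z_j)\quad(i\neq j),$$

$$b_\theta=\int_E\mu(z)\,dz+\sum_{i=1}^N\int_E\phi(z_i,z)\,dz .$$

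**Theorem 1** *Let $(E,dz)$ be any standard Borel space of finite measure. Let $\mu>0$ and $\phi\ge0$ be bounded and measurable, and suppose that $\bigcup_qX_q$ is almost surely finite. Then its Janossy density is $e^{-b_\theta}\det M_\theta$, so the log-likelihood is*

$$\ell(\theta)=\log\det M_\theta-b_\theta. \tag{1}$$

*Put $G=M_\theta^{-1}$. Given the map, event $j$ is a background event with probability $\mu(z_j)G_{jj}$. It is a child of event $i$ with probability $\phi(z_i,z_j)(G_{jj}-G_{ji})$.*

*Proof* A Poisson process with intensity $\xi$ has Janossy density $e^{-\int\xi}\prod_j\xi(z_j)$. Apply this to each generation in turn, ending with the first empty one. The exponential factors multiply to $e^{-b_\theta}$. To pass to the union, sum over the ordered partitions $(I_0,I_1,\dots)$ of $\{1,\dots,N\}$ into nonempty generations. This gives the density

$$e^{-b_\theta}\sum_{(I_0,I_1,\dots)}\ \prod_{j\in I_0}\mu(z_j)\prod_{q\ge1}\prod_{j\in I_q}\ \sum_{i\in I_{q-1}}\phi(z_i,z_j).$$

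Expanding the inner sums chooses a parent for every event outside $I_0$. Each rooted forest on $\{1,\dots,N\}$ arises exactly once, from its partition by depth. The sum thus equals

$$\sum_{\text{forests}}\ \prod_{j\text{ root}}\mu(z_j)\prod_{i\to j}\phi(z_i,z_j). \tag{2}$$

Add a vertex $0$ with an arc of weight $\mu(z_j)$ to each $j$. Then (2) is the total weight of the spanning trees directed away from $0$. By the directed matrix-tree theorem (Tutte 1948; Chaiken 1982), this weight is the determinant of the in-degree Laplacian with row and column $0$ removed, which is $M_\theta$.

Given the map, each forest has probability proportional to its term in (2). An arc of weight $w$ is therefore present with probability $w\,\partial_w\log\det M_\theta$. The last two claims follow from $d\log\det M=\operatorname{tr}(G\,dM)$. □

If time is included in $z$ and the events are listed chronologically, then $M_\theta$ is triangular with diagonal entries $\lambda_j$. Theorem 1 then returns the usual likelihood, and $G_{jj}=1/\lambda_j$ gives the declustering probabilities of Zhuang et al. (2002). Without times, the algorithm of Wilson (1996) samples the branching structure exactly from (2).

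### 3.2 Triggering function estimation

Suppose that the network is undirected. By isotropy $\phi(z,z')=\phi(z',z)$, so, with $e_i$ the standard basis vectors,

$$M_\theta=\operatorname{diag}(\mu_{u_i})+\sum_{i<j}\phi(z_i,z_j)(e_i-e_j)(e_i-e_j)^{\mathrm T}\succeq(\min_u\mu_u)\,I. \tag{3}$$

Regard the events as nodes of an electrical circuit. Join $i$ to $j$ with conductance $\phi(z_i,z_j)$, and join $i$ to ground with conductance $\mu_{u_i}$. Then $G_{jj}$ is the effective resistance from $j$ to ground, and

$$\Omega_{ij}=G_{ii}+G_{jj}-2G_{ij}$$

is the effective resistance between $i$ and $j$.

Fix a range $R$. Cut the disc of radius $R$ into $N_r$ annuli of equal area $\Delta=\pi R^2/N_r$. A *class* $k$ consists of an unordered pair of types and an annulus, and each pair of events within distance $R$ belongs to one class. A step-function model has coordinates $\mu_u$ and one height $\theta_k$ per class. For a coordinate $a$, write $M_a$ and $b_a$ for the coefficients of that coordinate in $M_\theta$ and $b_\theta$.

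**Theorem 2** *On undirected models with $\mu>0$ and $\phi\ge0$, the function $\ell$ is concave for every map. In a symmetric direction $h$, its first derivative and negative second derivative are*

$$S_\theta(h)=\operatorname{tr}(GM_h)-b_h,\qquad H_\theta(h)=\|G^{1/2}M_hG^{1/2}\|_F^2 .$$

*In a step-function model, a parameter with positive coordinates is a global maximizer if and only if*

$$\sum_{j:\,u_j=u}G_{jj}=n\quad\text{for all }u,\qquad\sum_{\{i,j\}\in k}\Omega_{ij}=b_k\quad\text{for all }k. \tag{4}$$

*Proof* By (3), $M_\theta$ is symmetric, positive definite and linear in $\theta$. Differentiating (1) gives $S_\theta(h)$ and $-\operatorname{tr}(GM_hGM_h)=-H_\theta(h)\le0$. Equations (4) say that all partial derivatives vanish. □

The second family in (4) has the form $\boldsymbol A\boldsymbol\Omega=\boldsymbol b$, with one resistance per pair of events in place of one reciprocal intensity per event.

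The same argument handles ties in a discrete-time model. Let $z$ include a day, and let $\phi$ be symmetric within a day, arbitrary toward later days and zero toward earlier days. Then $M_\theta$ is block triangular. Each diagonal block has the form (3), with the excitation from earlier days added to $\mu$. Hence $\ell$ is again concave.

### 3.3 Consistency guarantee

Fix $U$, $R$, $0<\mu_-<\mu_+$, $\phi_+>0$ and $0<\rho<1$, and let $n\to\infty$.

**Assumption 1** The network is undirected, $\mu_-\le\mu_u\le\mu_+$ and $0\le\phi_{uv}\le\phi_+$. Each $\phi_{uv}$ vanishes beyond $R$, and the spectral norm satisfies $\|K\|\le\rho$.

Zero entries of $K$ are allowed. Let $\Theta$ be the box of step-function parameters with $\mu_u\in[\mu_-,\mu_+]$ and $\theta_k\in[0,\phi_+]$. Our estimator is

$$\hat\theta\in\operatorname*{argmax}_{\Theta}\ \ell .$$

We measure error by $\|h\|^2=\sum_uh_u^2+\sum_{u\le v}\int h_{uv}(|s|)^2ds$. Positive constants $c,C$ depend only on the fixed quantities above, unless further quantities are fixed in a statement.

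Let $d_i$ be the number of other events within distance $R$ of event $i$. Put $Q=\sum_i(1+d_i)^2$, and let $D$ be the largest number of events in any disc of radius $R$. An *isolated event* or *isolated pair* is a component of size one or two in the graph joining events within distance $R$. The following lemmas hold under Assumption 1.

**Lemma 1** *There is $\gamma>0$ such that the size $|\mathcal C|$ of a cluster satisfies $\mathbb Ee^{2\gamma|\mathcal C|}\le C$. The number $N(A)$ of events in a Borel set $A$ satisfies $\mathbb Ee^{\gamma N(A)}\le e^{C|A|}$. Moreover, $\mathbb EQ\le Cn$ and $\mathbb Ee^{\gamma D}\le Cn$.*

**Lemma 2** *For every bounded symmetric direction $h$ of range $R$, we have $\mathbb E_\theta S_\theta(h)=0$ and $\mathbb E_\theta S_\theta(h)^2=\mathbb E_\theta H_\theta(h)$.*

**Lemma 3** *Suppose that $N_r\log n/n\to0$. With probability tending to one, uniformly in $\theta$, there are at least $cn$ isolated events of each type and at least $cn\Delta$ isolated pairs of each class.*

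We need two bounds on the curvature. Let $\vartheta$ be any undirected parameter obeying the pointwise bounds and the range condition of Assumption 1. Since $\|G\|\le1/\mu_-$, every symmetric direction $h$ of range $R$ satisfies

$$H_\vartheta(h)\le\mu_-^{-2}\|M_h\|_F^2\le C\|h\|_\infty^2Q. \tag{5}$$

Next, $H_\vartheta(h)$ is a sum of nonnegative contributions from the components of the graph. An isolated event of type $u$ contributes at least $h_u^2/\mu_+^2$. An isolated pair of class $k$ has a block of $M_\vartheta$ with norm at most $\mu_++2\phi_+$. For a step function $h$, it therefore contributes at least $2h_k^2/(\mu_++2\phi_+)^2$. On the event of Lemma 3, it follows that

$$H_\vartheta(h)\ge cn\|h\|^2\quad\text{for all such }\vartheta\text{ and all step functions }h. \tag{6}$$

In particular, $\hat\theta$ is unique on that event.

**Theorem 3** *Suppose that Assumption 1 holds and $N_r\log n/n\to0$.*

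*(a) Let $\delta$ be the largest oscillation of any $\phi_{uv}$ on an annulus. Uniformly in $\theta$,*

$$\|\hat\theta-\theta\|^2=O_P\big(N_r/n+\delta^2\big).$$

*(b) Fix $0<\alpha\le1$ and $C_0>0$, and consider the models with $|\phi_{uv}(r)-\phi_{uv}(r')|\le C_0|r^2-r'^2|^\alpha$ on $[0,R]$. The choice $N_r=\lceil n^{1/(2\alpha+1)}\rceil$ gives*

$$\|\hat\theta-\theta\|=O_P\big(n^{-\alpha/(2\alpha+1)}\big).$$

*No estimator has a faster rate uniformly over this class. This remains true if $g_{uv}(r,t)=\phi_{uv}(r)\psi(t)$ for a known density $\psi$, and the time and parent of every event are observed.*

*Proof* (a) Obtain $\bar\theta\in\Theta$ by averaging each $\phi_{uv}$ over the annuli. Put $\eta=\bar\theta-\theta$ and $h=\hat\theta-\bar\theta$, so that $\|\eta\|_\infty\le\delta$. Since $H_\vartheta$ is a nonnegative quadratic form,

$$H_\vartheta(h+\eta)\ge\tfrac12H_\vartheta(h)-H_\vartheta(\eta).$$

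On the event of Lemma 3, Taylor's formula at $\theta$, together with (5) and (6), gives

$$\ell(\hat\theta)\le\ell(\theta)+S_\theta(h+\eta)-cn\|h\|^2+C\delta^2Q,$$

$$\ell(\bar\theta)\ge\ell(\theta)+S_\theta(\eta)-C\delta^2Q .$$

Let $S_a$ be the score in coordinate $a$, and set $W^2=\sum_uS_u^2+\Delta^{-1}\sum_kS_k^2$. From $\ell(\hat\theta)\ge\ell(\bar\theta)$ and the Cauchy–Schwarz inequality,

$$cn\|h\|^2\le W\|h\|+C\delta^2Q .$$

Hence $\|h\|^2\le C(W^2/n^2+\delta^2Q/n)$.

Now $\sum_u\|M_u\|_F^2=N\le Q$. Each pair belongs to at most one class, so $\sum_k\|M_k\|_F^2\le\sum_i(d_i^2+d_i)\le Q$. Lemmas 1 and 2 and the first inequality in (5) then give $\mathbb EW^2\le CnN_r$. Markov's inequality and $\|\eta\|\le C\delta$ complete the proof of (a).

(b) The upper bound follows from $\delta\le CN_r^{-\alpha}$.

For the lower bound, fix $\mu$ and set every triggering function except $\phi_{11}$ to zero. Take a nonzero Lipschitz function $\chi\ge0$ supported in $[0,1]$ and a small constant $\phi_0>0$. For $\omega\in\{0,1\}^{N_r}$ and $r\le R$, let

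$$\phi_{11}^\omega(r)=\phi_0+\epsilon N_r^{-\alpha}\sum_{m=1}^{N_r}\omega_m\,\chi(N_rr^2/R^2-m+1).$$

These models belong to the class when $\epsilon$ is small.

With times and parents observed, the likelihood factors into Poisson terms, one for the background and one for the children of each event. The Kullback–Leibler divergence between two of the models is therefore at most

$$\phi_0^{-1}\,\mathbb EN\,\|\phi^\omega-\phi^{\omega'}\|^2\le C\epsilon^2nN_r^{-2\alpha}\le C\epsilon^2N_r .$$

The Varshamov–Gilbert lemma supplies $2^{N_r/8}$ of these models at mutual distance at least $c\epsilon N_r^{-\alpha}$. Take $\epsilon$ so small that the divergences are below one sixteenth of the logarithm of their number. By Fano's method, every estimator then errs by at least half this distance, with probability bounded away from zero, under one of the models (Tsybakov 2009, Lemma 2.9 and Theorem 2.5). □

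Thus time stamps can improve the constant, but not the rate in $n$.

The estimate $\hat K_{uv}=\int\hat\phi_{uv}$ inherits the bound in (a), by the Cauchy–Schwarz inequality. Suppose that $\theta$ is fixed and $\delta\to0$, and threshold $\hat K$ at a level that tends to zero more slowly than $(N_r/n+\delta^2)^{1/2}$. This recovers the edge set $\{K_{uv}>0\}$ with probability tending to one. If $\phi_{uv}=K_{uv}f$ with $K\neq0$, then $\sum\hat\phi_{uv}/\sum\hat K_{uv}$ estimates $f$ at the same rate.

### 3.4 Limit distribution and efficiency

Now fix the grid. Identify $H_\vartheta$ with its matrix $\big(\operatorname{tr}(GM_aGM_{a'})\big)_{a,a'}$, and let $|\cdot|$ be the Euclidean norm. Put

$$Z_n=n^{-1/2}\nabla\ell(\theta),\qquad J_n=n^{-1}\mathbb E_\theta H_\theta,\qquad q_n(h)=h^{\mathrm T}Z_n-\tfrac12h^{\mathrm T}J_nh .$$

**Theorem 4** *Let $\theta$ be a fixed step-function parameter satisfying Assumption 1, with $\mu_-<\mu_u<\mu_+$, $0\le\theta_k<\phi_+$ and $\|K\|<\rho$. Let $\mathcal T=\{h:h_k\ge0\text{ whenever }\theta_k=0\}$. Then $cI\preceq J_n\preceq CI$ for large $n$, and $J_n^{-1/2}Z_n\Rightarrow\mathcal N(0,I)$. Uniformly on bounded subsets of $\mathcal T$,*

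$$\ell(\theta+h/\sqrt n)-\ell(\theta)=q_n(h)+o_P(1). \tag{7}$$

*Moreover,*

$$\sqrt n(\hat\theta-\theta)=\operatorname*{argmax}_{h\in\mathcal T}q_n(h)+o_P(1). \tag{8}$$

*If every $\theta_k$ is positive, then $H_{\hat\theta}^{1/2}(\hat\theta-\theta)\Rightarrow\mathcal N(0,I)$, and $\hat\theta$ is asymptotically efficient in this model among estimators based on the map.*

*Proof* *Step 1: the information concentrates.* The clusters form a Poisson process whose intensity $\nu$ has total mass $n\sum_u\mu_u$. The Poincaré inequality (Last and Penrose 2018, Theorem 18.7) states that, for a square-integrable functional $F$,

$$\operatorname{Var}F\le\int\mathbb E\big(F(\text{with }\mathcal C\text{ added})-F\big)^2\,\nu(d\mathcal C). \tag{9}$$

Take $F=\operatorname{tr}(GM_aGM_{a'})$ and add a cluster of $m$ events. On the new indices, pad the old $M_\theta$ with $\mu_-I$ and the old $M_a,M_{a'}$ with zeros. This padding does not change $F$.

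The new and padded matrices differ only on the indices of the new events and their neighbors, of which there are at most $m(D+m)$. The changes in $M_\theta$, $M_a$ and $M_{a'}$ thus have rank at most $m(D+m)$. By the resolvent identity, so does the change in $G$.

Before and after the addition, $\|G\|\le1/\mu_-$ and $\|M_a\|\le2(D+m)$. Replace the four factors of $F$ one at a time, and bound each trace by rank times norm. The change in $F$ is at most $Cm(D+m)^3$.

Lemma 1 gives $\mathbb ED^6\le C\log^6n$, so (9) yields $\operatorname{Var}F\le Cn\log^6n$. Hence $H_\theta/n-J_n\to0$ in probability. The bounds on $J_n$ follow from (5), (6) and Lemma 1.

*Step 2: the expansion.* For $\vartheta\in\Theta$, the resolvent identity gives $\|G_\vartheta-G_\theta\|\le CD|\vartheta-\theta|$. Therefore

$$\|H_\vartheta-H_\theta\|\le CDQ\,|\vartheta-\theta|. \tag{10}$$

Since $DQ=O_P(n\log n)$, this is $o_P(n)$ uniformly over $|\vartheta-\theta|=O(n^{-1/2})$. Taylor's formula and Step 1 prove (7).

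*Step 3: normality of the score.* We use Le Cam's contiguity argument. By Lemma 2, $Z_n$ has mean zero and covariance $J_n$, so it is tight. Pass to any subsequence along which $J_n\to J$ and $Z_n\Rightarrow Z$.

Fix $h\ge0$, and put $\theta_n=\theta+h/\sqrt n$ and $\Lambda_n=e^{\ell(\theta_n)-\ell(\theta)}$. All maps have positive density, so $\mathbb E_\theta\Lambda_n=1$. Expanding at $\theta_n$ and using (5), we get

$$|\log\Lambda_n|\le n^{-1/2}|S_{\theta_n}(h)|+C|h|^2Q/n .$$

Lemmas 1 and 2, applied at $\theta_n$, show that $\mathbb E_{\theta_n}|\log\Lambda_n|$ is bounded. It follows that

$$\mathbb E_\theta[\Lambda_n;\Lambda_n>x]=P_{\theta_n}(\Lambda_n>x)=O(1/\log x)$$

uniformly in $n$, so $\Lambda_n$ is uniformly integrable.

By (7), $\mathbb Ee^{h^{\mathrm T}Z}=e^{h^{\mathrm T}Jh/2}$ for every $h\ge0$. A Laplace transform that is finite on an open set determines the law, so $Z\sim\mathcal N(0,J)$. As the subsequence was arbitrary, $J_n^{-1/2}Z_n\Rightarrow\mathcal N(0,I)$.

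*Step 4: the maximizer.* Theorem 3 with $\delta=0$ shows that $\hat h=\sqrt n(\hat\theta-\theta)$ is $O_P(1)$. So is the maximizer $h^*$ of $q_n$ on $\mathcal T$. On any bounded set, $\sqrt n(\Theta-\theta)$ coincides with $\mathcal T$ for large $n$. Strong concavity of $q_n$ and (7) give

$$c|\hat h-h^*|^2\le q_n(h^*)-q_n(\hat h)\le o_P(1),$$

which is (8).

If all heights are positive, then $h^*=J_n^{-1}Z_n$. Step 1 and (10) allow us to replace $nJ_n$ by $H_{\hat\theta}$ in the normal limit. Along every subsequence on which $J_n$ converges, (7) is local asymptotic normality. An estimator with expansion $J_n^{-1}Z_n+o_P(1)$ is then regular and attains the bound of the convolution theorem (van der Vaart 1998, Chapter 8). □

### 3.5 Computational complexity

A generic determinant costs $O(N^3)$ operations. Here $M_\theta$ is sparse and well conditioned, so the entries of $G$ needed in (4) can be computed locally, as for band matrices (Demko et al. 1984).

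**Theorem 5** *Fix the grid and suppose that Assumption 1 holds. With probability tending to one, projected gradient ascent finds a point within distance $1/n$ of $\hat\theta$ in $O(N\log^{11}N)$ real operations.*

*Proof* We work on the event where (6) holds, $cn\le N\le Cn$ and $D\le C\log n$. Its probability tends to one, by Lemmas 1 and 3 and because $N$ is at least the Poisson number of background events. Cell lists give all neighboring pairs in $O(ND)$ operations. Each $b_k$ is a sum of at most $N$ elementary areas.

Put $L=\mu_-^{-2}\sum_a\|M_a\|_F^2$, so that $L\le CQ\le Cn\log^2n$. On $\Theta$ we have $cnI\preceq H_\vartheta\preceq LI$. The update

$$\vartheta\mapsto\operatorname{Proj}_\Theta\big(\vartheta+\nabla\ell(\vartheta)/L\big)$$

is therefore a contraction with factor $1-cn/L$ and fixed point $\hat\theta$. Gradient errors of size $\epsilon$ move the iterates by at most $\epsilon/(cn)$ in total. So $O(\log^3n)$ iterations suffice, provided that $\epsilon=o(1)$.

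By Theorem 2, the gradient is a sum of $O(ND)$ entries of $G$, and it is enough to know each to within $n^{-2}$. Set $\sigma=\mu_++2\phi_+\max_id_i\ge\|M_\vartheta\|$. Then

$$\Big\|G-\sigma^{-1}\sum_{t<\tau}(I-M_\vartheta/\sigma)^t\Big\|\le\mu_-^{-1}(1-\mu_-/\sigma)^\tau\le n^{-2}$$

for some $\tau=O(\log^2n)$.

Column $j$ of this truncated series involves only the $O(\tau^2D)$ events within distance $\tau R$ of event $j$. It takes $\tau$ sparse multiplications, each costing $O(\tau^2D^2)$, for a total of $O(\log^8n)$. There are $N$ columns in each iteration. □

We have not tried to optimize the power of the logarithm.

## 4 Examples

The following cases can be worked by hand.

### 4.1 Constant triggering

Let $E$ have measure one, with $\mu$ constant and $\phi\equiv K<1$. Then $M_\theta$ has the eigenvalue $\mu$ once and the eigenvalue $\mu+NK$ with multiplicity $N-1$. Theorem 1 gives

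$$P(N=m)=\frac{\mu(\mu+mK)^{m-1}e^{-\mu-mK}}{m!}.$$

This is the generalized Poisson law of Consul and Jain (1973), the known law of the total progeny.

### 4.2 An analytic estimate for sparse maps

Let $U=1$ with $\mu$ given. Suppose that the map consists only of isolated events and isolated pairs, with $N_k$ pairs in class $k$. Each such pair contributes the factor $\mu(\mu+2\theta_k)$ to the determinant. Hence

$$\hat\theta_k=N_k/b_k-\mu/2,$$

truncated to $[0,\phi_+]$. The MLE is a histogram of pair distances with half of the background rate subtracted.

### 4.3 A directed triangle

Take three events of types $1,2,3$, with all background rates equal to one. Let the triggering functions take the value $x$ along $1\to2\to3\to1$ and the value $y$ in the reverse direction. Then

$$\det M_\theta=\Big(1+\tfrac32(x+y)\Big)^2+\tfrac34(x-y)^2 .$$

With $x+y$ fixed, $\ell$ is strictly convex near $x=y$. The symmetry assumption in Theorem 2 therefore cannot simply be dropped.

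## 5 Conclusions

The Hawkes likelihood survives the loss of time stamps. The product of intensities becomes a determinant, and reciprocal intensities become resistances. For isotropic undirected models satisfying Assumption 1, one concave maximization gives rate-optimal estimates. On a fixed grid it takes nearly linear time and is efficient at interior parameter values.

Several restrictions remain. Exactness requires complete cascades and no triggering from outside $B$. The asymptotic theory lets the area grow, with the number of types and the bounds on the rates held fixed, and its constants deteriorate as the map becomes denser. We have not extended that theory to the discrete-time model of Sect. 3.2 or to directed networks, and we have not run numerical experiments. Whether $\hat K$ remains efficient as the grid is refined is left open.

## Appendix: Proofs of the lemmas

*Proof of Lemma 1* The map can be obtained from the stationary cluster process on $\mathbb R^2$ by deleting the points outside $B$ together with their descendants. It suffices to treat the stationary process.

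Choose $\rho<\rho_1<\rho_2<1$ and put $w=(I-K/\rho_1)^{-1}\mathbf 1$. Then $1\le w_u\le C$ and $Kw\le\rho_1w$. Choose $\epsilon>0$ with $e^{\epsilon w_u}-1\le(\rho_2/\rho_1)\epsilon w_u$ for all $u$, and set $2\gamma=(1-\rho_2)\epsilon$.

Let $y_u^{(q)}$ be the logarithm of the moment generating function, at $2\gamma$, of the number of events in the first $q$ generations of a cluster with root type $u$. Then $y^{(0)}=0$ and

$$y_u^{(q+1)}=2\gamma+\sum_vK_{uv}\big(e^{y_v^{(q)}}-1\big).$$

Induction gives $y_u^{(q)}\le\epsilon w_u$, and monotone convergence proves the first claim.

Let $\mathcal C_s(A)$ count the points in $A$ of a cluster translated to root location $s$, and let $\mathbb E_u$ refer to root type $u$. Since $\int\mathcal C_s(A)\,ds=|\mathcal C||A|$, the exponential formula gives

$$\log\mathbb Ee^{\gamma N(A)}\le\sum_u\mu_u\int\mathbb E_u\big(e^{\gamma\mathcal C_s(A)}-1\big)ds\le\gamma|A|\sum_u\mu_u\mathbb E_u\big[|\mathcal C|e^{\gamma|\mathcal C|}\big]\le C|A| .$$

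Finally, cover the $R$-neighborhood of $B$ by $O(n)$ unit squares, and let $A_m$ be their $R$-neighborhoods. Then $Q\le\sum_mN(A_m)^3$ and $e^{\gamma D}\le\sum_me^{\gamma N(A_m)}$. Taking expectations proves the remaining claims. □

*Proof of Lemma 2* By linearity and polarization we may assume that $h\ge0$. Fix $n$. For small $t\ge0$, the model $\theta+th$ satisfies Assumption 1 with slightly enlarged constants. Its likelihood ratio has mean one under $\theta$, and equals

$$\Lambda_t=e^{-tb_h}p(t),\qquad p(t)=\det\big(I+tG^{1/2}M_hG^{1/2}\big).$$

Since $M_h\succeq0$, the polynomial $p$ has nonnegative coefficients. On $[0,t_0/2]$, its first two derivatives are therefore bounded by a multiple of $p(t_0)$, where the multiple depends only on $t_0$. Thus $\Lambda_t'$ and $\Lambda_t''$ are dominated there by a multiple of

$$(1+b_h)^2e^{t_0b_h}\Lambda_{t_0}.$$

The expectation of this bound is $\mathbb E_{\theta+t_0h}\big[(1+b_h)^2e^{t_0b_h}\big]$. It is finite for small $t_0$ by Lemma 1, because $0\le b_h\le C\|h\|_\infty(n+N)$.

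We may therefore differentiate $\mathbb E_\theta\Lambda_t=1$ twice from the right at $t=0$. Since $\Lambda_0'=S_\theta(h)$ and $\Lambda_0''=S_\theta(h)^2-H_\theta(h)$, the lemma follows. □

*Proof of Lemma 3* Let $Y$ be the set of background events with no children, and let $Y'$ be the rest of the map. By the marking theorem, $Y$ is independent of $Y'$ and is Poisson, with intensity between $c$ and $\mu_+$ for each type.

Place at least $cn$ disjoint discs of radius $3R$ in $B$. The number of clusters meeting a given disc $A$ is Poisson with mean at most $\mathbb EN(A)\le C$. So $Y'$ misses that disc with probability at least $c$.

Adding a cluster changes the number of missed discs by at most the size of the cluster. By (9) and Lemma 1, this number has variance at most $Cn$. Chebyshev's inequality shows that $Y'$ misses at least $cn$ discs with probability tending to one.

Condition on such a $Y'$, and fix a class $k$. In each missed disc, independently and with probability at least $c\Delta$, the process $Y$ consists of exactly one pair of class $k$, with one member within distance $R$ of the center. Both members are then within $2R$ of the center, so the pair is isolated. By the Chernoff bound, there are at least $cn\Delta$ such pairs, except with probability $e^{-cn\Delta}$.

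The same argument gives $cn$ isolated events of a given type, except with probability $e^{-cn}$. A union bound over the types and the at most $U^2N_r$ classes finishes the proof, since $n\Delta/\log n\to\infty$. □

## References

Achab, M., Bacry, E., Gaïffas, S., Mastromatteo, I., Muzy, J.-F. (2017). Uncovering causality from multivariate Hawkes integrated cumulants. *Journal of Machine Learning Research*, 18, 6998–7025.

Brémaud, P., Massoulié, L., Ridolfi, A. (2005). Power spectra of random spike fields and related processes. *Advances in Applied Probability*, 37, 1116–1146.

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, 3, 319–329.

Cheysson, F., Lang, G. (2022). Spectral estimation of Hawkes processes from count data. *Annals of Statistics*, 50, 1722–1746.

Consul, P. C., Jain, G. C. (1973). A generalization of the Poisson distribution. *Technometrics*, 15, 791–799.

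Demko, S., Moss, W. F., Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491–499.

Duan, L. L., Roy, A. (2024). Spectral clustering, Bayesian spanning forest, and forest process. *Journal of the American Statistical Association*, 119.

Egilmez, H. E., Pavez, E., Ortega, A. (2017). Graph learning from data under Laplacian and structural constraints. *IEEE Journal of Selected Topics in Signal Processing*, 11, 825–841.

Gomez-Rodriguez, M., Leskovec, J., Krause, A. (2012). Inferring networks of diffusion and influence. *ACM Transactions on Knowledge Discovery from Data*, 5(4).

Hawkes, A. G., Oakes, D. (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11, 493–503.

Kresin, C., Tang, Y., Baeumer, B., Wang, T. (2026). Orientation in Poisson cluster processes via imaginary bispectra. arXiv:2605.13004.

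Last, G., Penrose, M. (2018). *Lectures on the Poisson process*. Cambridge University Press.

Marsan, D., Lengliné, O. (2008). Extending earthquakes' reach through cascading. *Science*, 319, 1076–1079.

Meilă, M., Jaakkola, T. (2006). Tractable Bayesian learning of tree belief networks. *Statistics and Computing*, 16, 77–92.

Mohler, G. O., Short, M. B., Brantingham, P. J., Schoenberg, F. P., Tita, G. E. (2011). Self-exciting point process modeling of crime. *Journal of the American Statistical Association*, 106, 100–108.

Møller, J., Torrisi, G. L. (2007). The pair correlation function of spatial Hawkes processes. *Statistics & Probability Letters*, 77, 995–1003.

Ogata, Y. (1998). Space-time point-process models for earthquake occurrences. *Annals of the Institute of Statistical Mathematics*, 50, 379–402.

Schoenberg, F. P., Gordon, J. S., Harrigan, R. J. (2018). Analytic computation of nonparametric Marsan–Lengliné estimates for Hawkes point processes. *Journal of Nonparametric Statistics*, 30(3).

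Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Tutte, W. T. (1948). The dissection of equilateral triangles into equilateral triangles. *Proceedings of the Cambridge Philosophical Society*, 44, 463–482.

Uda, T., Koyama, S. (2026). Spatio-temporal coarse-grained Hawkes processes. arXiv:2610.01151.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge University Press.

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. In *Proceedings of the 28th ACM Symposium on Theory of Computing* (pp. 296–303).

Yuan, B., Schoenberg, F. P., Bertozzi, A. L. (2021). Fast estimation of multivariate spatiotemporal Hawkes processes and network reconstruction. *Annals of the Institute of Statistical Mathematics*. https://doi.org/10.1007/s10463-020-00780-1.

Zhuang, J., Ogata, Y., Vere-Jones, D. (2002). Stochastic declustering of space-time earthquake occurrences. *Journal of the American Statistical Association*, 97, 369–380.
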